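\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\x{{\bf x}}
\def\a{{\bf a}}
\def\uu{{\bf u}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Reg{{\cal R}}
\def\eps{\varepsilon}

\title{Exact Regret Exponents for Prediction Using Sliding Window Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The algorithm {\bf GMPP} of V'yugin and Trunov is studied. At every step it fits a ridge regression
on the last $h$ observations, freezes the result, and adds it to a pool of experts. The regret of this
algorithm with respect to a linear generator of the data is determined, up to logarithmic factors,
as a function of the horizon $T$, the window length and the frequency of fitting.
With the best window, the regret in dimension $d$ is polylogarithmic for $d\le2$, is of order
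$T^{(d-2)/(2d)}$ for $3\le d\le6$, and is of order $T^{(d-4)/(2d-6)}$ for $d\ge6$.
The lower bound holds for the actual forecasts of the algorithm. It is also shown that for $d\ge7$
the exponent is strictly reduced by adding random noise to the experts.
\end{abstract}

\section{Introduction}

A simple way to predict a time series whose law changes at unknown times is to train many models
on short pieces of it and let them compete. Ensembles trained on consecutive blocks of a stream were
used by \citet{SK}. \citet{VT} proposed a version with a worst-case guarantee, the algorithm {\bf GMPP}.
At each step a new expert is fitted on a window of the last $h$ observations and is never changed
afterwards. The forecasts are combined by the Aggregating Algorithm (see \citealt{Vovk}), with the weight
updates of \citet{HW} and \citet{BW}. Experts that do not exist yet are handled by the fixed point method
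of \citet{CV}.

That guarantee compares Predictor with sequences of experts from the pool, as do the bounds for growing
pools of \citet{SJKC} and \citet{MM}. None of these results says how good the pool is.
V'yugin and Trunov state as a hypothesis that their algorithm predicts well when the generators of the
data can be learned by local models. We ask how fast the algorithm approaches the generator itself.

For linear generators the obvious calculation is as follows. One waits $h$ steps for the first fit,
which then has an excess loss of order $1/h$ per step. The regret is $O(h+T/h)$ up to a logarithmic term,
which is $O(\sqrt T)$ at best. This calculation ignores the fact that some of the many windows give,
by chance, a far better estimate than the rest. How much better depends on the geometry of the sliding
estimator. Neighbouring windows share all but one observation, so the estimator moves locally like a
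random walk. Such a walk hits a very small ball with probability proportional to its volume, and a
larger ball with probability proportional to its Newtonian capacity.

The main result of this work is that, for one generator in a fixed dimension $d\ge3$, the expected regret of
{\bf GMPP} equals
\begin{equation}\label{intro}
h+\frac{T^{1-2/d}}{h}+\left(\frac Th\right)^{\frac{d-4}{d-2}}
\end{equation}
up to powers of $\ln T$ (Theorems~\ref{upper} and~\ref{lower}). The second term comes from volume and
the third from capacity. After the window is optimized, the exponents of $T$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
Experts & $d\le2$ & $3\le d\le6$ & $d\ge6$\\ \hline
fitted on disjoint windows & $0$ & $\frac{d-2}{2d-2}$ & $\frac{d-2}{2d-2}$\\
fitted at every step & $0$ & $\frac{d-2}{2d}$ & $\frac{d-4}{2d-6}$\\
randomly perturbed (upper bound) & $0$ & $\frac{d-2}{2d}$ & $\frac{d-2}{2d}$
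\end{tabular}
\end{center}
Thus, from dimension six on, overlapping the windows is worth exactly two dimensions.
V'yugin and Trunov remark that the number of initialized experts was restricted in practice.
We also determine how many equally spaced fits are needed to keep the exponent.

The lower bound does not follow from the inaccuracy of the individual experts, because a mixture can be
much more accurate than any of its components. We show that this particular mixture cannot remain so.
If it did, the existing experts would lose almost all their weight, and an ordinary fluctuation of the
noise would then put a group of new experts in control.

Algorithms whose experts continue to learn have logarithmic regret per switch \citep{HS}, so
(\ref{intro}) is the price of freezing models of one window length. Recent works study aggregation over
forgetting factors \citep{WGY} and the reuse of recurring regimes \citep{GIZ,ABH}. We know of no earlier
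rate below $\sqrt T$ for a pool of frozen window fits of one length, and of no lower bound for {\bf GMPP}.
The role of capacity in hitting problems is classical \citep{DE,Spitzer}, as is the second moment method
by which we estimate it. The rate $T^{-2/d}$ for the squared distance to the nearest of $T$ independent
points is familiar from quantization theory \citep{Zador}.

\section{Preliminaries}

\subsection{Generators and local models}

The responses are $y_t=(\a^{(t)}\cdot\x_t)+\xi_t$. We assume the following.
\begin{itemize}
\item The signals $\x_t\in\mathbb R^d$ are i.i.d., have a bounded density, and satisfy $|\x_t|\le1$.
\item The noise variables $\xi_t$ are i.i.d., independent of the signals, have mean zero and a bounded density
$\varphi$, and satisfy $|\xi_t|\le1/2$.
\item The generators $\a^{(t)}$ form a nonrandom piecewise constant sequence with $|\a^{(t)}|\le1/2$.
\end{itemize}
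This is the linear model of the experiments in \citet{VT}, except that the noise is bounded, as their
loss bound requires. We have $y_t\in[-1,1]$. Let $\lambda>0$ be the least eigenvalue of $\Sigma=\E\x_t\x_t'$.

Fix a ridge parameter $\sigma>0$, a window length $h$ and a stride $s$, $1\le s\le h$.
Expert $i$ is born at step $i$ and predicts $f_{i,t}=(\a_i\cdot\x_t)$ at the steps $t\ge i$.
For $i\le h$ we put $\a_i={\bf 0}$. At the steps $i=h+1,\,h+1+s,\dots$ a fit is made on the window $[i-h,i)$:
$$
\a_i=\Big(\sigma I+\sum_{t=i-h}^{i-1}\x_t\x_t'\Big)^{-1}\sum_{t=i-h}^{i-1}y_t\x_t .
$$
At any other step the new expert is a copy of the latest fit and inherits its window.
So the window of an expert $i>h$ lies in $(i-2h,i)$. The original algorithm has $s=1$, and $s=h$ gives
disjoint windows.

Let $\gamma_t$ be Predictor's forecast, $\hat l_t=(y_t-\gamma_t)^2$ its loss, and
$\delta_t=\gamma_t-(\a^{(t)}\cdot\x_t)$. The regret with respect to the generators is
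$$
\Reg_T=\E\sum_{t=1}^T(\hat l_t-\xi_t^2)=\sum_{t=1}^T\E\delta_t^2 .
$$
The letters $c,C$, with or without indices, and $n_0,h_0,T_0$ denote positive constants that depend only on
$d$, $\sigma$ and the laws of $\x_t$ and $\xi_t$. The values of $c$ and $C$ may change from line to line.
Throughout, $h\ge h_0$, where $h_0$ is sufficiently large.

\subsection{The algorithm {\bf GMPP}}

Let $\pi_i$, $i\ge1$, be the probability distribution proportional to $1/((i+1)\ln^2(i+1))$.
It is decreasing, so $\pi_i\le1/i$. Put $\eta=1/2$, $\alpha_t=1/(t+1)$ and $w_{i,1}=\pi_i$.

\medskip
\noindent{\bf Algorithm GMPP} \citep{VT}
{\small
\medskip\hrule\medskip
\noindent{\bf FOR} $t=1,2,\dots$
\begin{enumerate}
\item Create expert $t$, observe $\x_t$, and output
$$
\gamma_t=\frac12\ln\frac{\sum_{i\le t}w_{i,t}e^{-\eta(1-f_{i,t})^2}}{\sum_{i\le t}w_{i,t}e^{-\eta(1+f_{i,t})^2}} .
$$
\item Observe $y_t$. Put $l_{i,t}=(y_t-f_{i,t})^2$ for $i\le t$ and $l_{i,t}=\hat l_t$ for $i>t$.
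\item {\bf Loss Update.} $\tilde w_{i,t}=w_{i,t}e^{-\eta l_{i,t}}/W_t$, where $W_t=\sum_{j\ge1}w_{j,t}e^{-\eta l_{j,t}}$.
\item {\bf Mixing Update.} $w_{i,t+1}=\alpha_t\pi_i+(1-\alpha_t)\tilde w_{i,t}$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

The only property of the forecast that we use is mixability. For $y_t\in[-1,1]$ and arbitrary real
forecasts of the experts \citep{Vovk},
\begin{equation}\label{mix}
\sum_{i\le t}w_{i,t}\,e^{\eta(\hat l_t-l_{i,t})}\le\sum_{i\le t}w_{i,t}.
\end{equation}
The first part of the next proposition is the standard interval bound for Fixed Share (see \citealt{AKCV}).
The second part will be needed for the lower bound.

\begin{proposition}\label{weights}
The following holds for every sequence of data.

1) If $i\le t_1\le t_2\le T$ and $T\ge2$, then $\sum_{t=t_1}^{t_2}(\hat l_t-l_{i,t})\le C\ln T$.

2) There are $v_{i,t}>0$, $i\le t$, determined by the data before step $t$, and $\theta_t\in(0,\alpha_t]$,
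such that $v_{t,t}=\pi_t$ and
\begin{equation}\label{rec}
v_{i,t+1}=\theta_t\pi_i+(1-\theta_t)\,v_{i,t}\,e^{\eta(\hat l_t-l_{i,t})}\qquad(i\le t).
\end{equation}
The sums $V_t=\sum_{i\le t}v_{i,t}$ satisfy $V_t\le1$ and $V_{t+1}\le V_t+2/t$.
\end{proposition}

\emph{Proof.} By (\ref{mix}), $W_t\le e^{-\eta\hat l_t}$. Hence
$w_{i,t+1}\ge\frac t{t+1}w_{i,t}e^{\eta(\hat l_t-l_{i,t})}$. Since $w_{i,t_1}\ge\pi_i/t_1$ and $w_{i,t_2+1}\le1$,
the sum in 1) is at most $\eta^{-1}\ln((T+1)/\pi_T)$.

By induction, $w_{i,t}=\kappa_t\pi_i$ for all $i\ge t$, where $\kappa_1=1$ and
$$
\kappa_{t+1}=\alpha_t+(1-\alpha_t)\kappa_te^{-\eta\hat l_t}/W_t\ge1 .
$$
Put $v_{i,t}=w_{i,t}/\kappa_t$ and $\theta_t=\alpha_t/\kappa_{t+1}$. Then $V_t\le1$, and dividing the
Mixing Update by $\kappa_{t+1}$ gives (\ref{rec}). Summing (\ref{rec}) and using (\ref{mix}), we get
$V_{t+1}\le\alpha_t+V_t+\pi_{t+1}$. $\Box$

\subsection{The error of one local model}

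Put $Z_t=\xi_t\x_t$. These vectors are centered and have covariance $(\E\xi_t^2)\Sigma$.
Let $\chi$ and $\hat\varphi$ be the characteristic functions of $Z_t$ and $\xi_t$. The density of
$(\omega\cdot\x_t)$ is at most $C/|\omega|$, and $\hat\varphi$ is square integrable. Therefore
$$
|\chi(\omega)|^2\le\E|\hat\varphi(\omega\cdot\x_t)|^2\le C/|\omega|,
$$
and a power of $|\chi|$ is integrable. Under this condition the local limit theorem
\citep[Theorem 19.1]{BR} states that the densities of $n^{-1/2}(Z_1+\dots+Z_n)$ converge uniformly to the
normal density. So for $n\ge n_0$ the density $p_n$ of $Z_1+\dots+Z_n$ satisfies
\begin{equation}\label{llt}
p_n(z)\le Cn^{-d/2}\ \mbox{ for all } z,\qquad p_n(z)\ge cn^{-d/2}\ \mbox{ for }|z|\le2\sqrt n .
\end{equation}
For each fixed $q\ge2$, the inequalities of Marcinkiewicz--Zygmund and Doob give
\begin{equation}\label{mz}
\E\max_{j\le n}|Z_1+\dots+Z_j|^q\le Cn^{q/2}.
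\end{equation}
The same is true for any centered i.i.d.\ vectors with a finite $q$th moment.

Let a window be served by one generator $\a$. Let $G$ and $S$ be the sums of $\x_t\x_t'$ and of $Z_t$ over
the window. The difference $\uu$ between the fit and $\a$ satisfies
\begin{equation}\label{normal}
(\sigma I+G)\uu=S-\sigma\a .
\end{equation}
Call the window regular if all eigenvalues of $G$ are at least $\lambda h/4$. Then
\begin{equation}\label{compare}
|\uu|\ge\frac{|S-\sigma\a|}{2h}\ \mbox{ always},\qquad
|\uu|\le\frac{4|S-\sigma\a|}{\lambda h}\ \mbox{ for a regular window}.
\end{equation}

\begin{lemma}\label{one}
1) For $0<\eps\le1$, with probability at least $c\eps^d$ the window is regular and
$|S-\sigma\a|\le\eps\sqrt h$.

2) $\E|\uu|^4\le Ch^{-2}$ and $\E|\uu-(h\Sigma)^{-1}S|^2\le Ch^{-2}$.

3) If $d\ge3$, then $\E|\uu|^{-2}\le Ch$.
\end{lemma}

\emph{Proof.} If the window is not regular, the sum of $\x_t\x_t'$ over its first $\lceil h/2\rceil$ steps
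has an eigenvalue below $\lambda h/4$. By Hoeffding's inequality for the entries, this has probability at
most $Ce^{-ch}$. Given these steps, the event $|S-\sigma\a|\le\eps\sqrt h$ has probability at most $C\eps^d$,
by (\ref{llt}) for the remaining steps. Its unconditional probability is at least $c\eps^d$, again by
(\ref{llt}). Subtracting $Ce^{-ch}\eps^d$ gives 1).

The first bound in 2) follows from (\ref{mz}) and (\ref{compare}) for a regular window, and from
$|\uu|\le1+h/\sigma$ otherwise. By (\ref{normal}),
$$
h\Sigma\uu-S=-\sigma\a-(\sigma I+G-h\Sigma)\uu .
$$
Since $\E\|G-h\Sigma\|^4\le Ch^2$, the right side has a bounded second moment. This gives the second bound.

By (\ref{llt}) and (\ref{compare}), $\Pr(h|\uu|^2<1/z)\le Cz^{-d/2}$. Integration over $z\ge1$ gives 3). $\Box$

\section{Tracking of generators by window experts}

We first define the rate. For $0<\eps\le1$ put
$$
\psi(\eps)=\min\{\eps^dh/s,\ \eps^{d-2}\}\quad(d\ge3),\qquad\psi(\eps)=\eps^2\quad(d\le2).
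$$
For $d\ge3$ this will be the order of the probability that one of $h$ consecutive experts comes within
distance of order $\eps/\sqrt h$ from the generator. For $n\ge h$ define $\eps_n$ by $\psi(\eps_n)=h/n$, and put
$\Phi(n)=n\eps_n^2/h$. Then $\Phi(n)=1$ for $d\le2$, and
\begin{equation}\label{Phi}
\Phi(n)=\max\left\{\frac{s^{2/d}\,n^{1-2/d}}h,\ \left(\frac nh\right)^{\frac{d-4}{d-2}}\right\}\qquad(d\ge3).
\end{equation}
The ratio $\psi(\eps)/\eps$ is nondecreasing and $\psi(1)=1$. In particular, $h/n\le\eps_n\le1$.

\subsection{The expert nearest to the generator}

We write $\uu_i=\a_i-\a$, and denote by $S_i$ the sum of $Z_t$ over the window of expert $i$.

\begin{lemma}\label{near}
1) Let $M\ge1$ disjoint time intervals, each of length at least $3h$, be served by the generator $\a$.
Let $D$ be the minimum of $|\uu_i|^2$ over the experts whose window and birth lie in one of these intervals.
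Then $\E D\le C\Phi(n)/n$, where $n=Mh$.

2) Let $d\ge3$, $T\ge3h$, and let $[1,T]$ be served by $\a$. Then, with probability at least $3/4$,
$|\uu_i|^2\ge c\,\Phi(T)/T$ for all $h<i\le T$.
\end{lemma}

\emph{Proof.} Put $r=\eps\sqrt h$, where $0<\eps\le1$.

1) Each interval contains the windows and births of $K=\lfloor h/(2s)\rfloor+1$ consecutive fits.
Number these fits $1,\dots,K$, and write $S^j$ for their sums. Their windows have a common part of at least
$h/2$ steps. Let $A_j$ be the event of Lemma~\ref{one}, part 1), for fit $j$, and let $N$ be the number of these
events that occur. Then $\E N\ge cK\eps^d$.

Condition on the observations outside the common part. This fixes $S^{j+l}-S^j$, while by (\ref{llt}) the
event $|S^j-\sigma\a|\le r$ has conditional probability at most $C\eps^d$. Hence
$$
\Pr(A_j\cap A_{j+l})\le C\eps^d\,\Pr(|S^{j+l}-S^j|\le2r).
$$
The vector $S^{j+l}-S^j$ is a difference of two independent sums of $ls$ terms. For $l\ge n_0$ the last
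probability is therefore at most $C\min\{1,(r^2/(ls))^{d/2}\}$. For $d\ge3$ the sum of these bounds over $l$
is at most $Cr^2/s$, by comparison with an integral. Thus $\E N^2\le CK\eps^d(1+r^2/s)$, and
$$
\Pr(N>0)\ge\frac{(\E N)^2}{\E N^2}\ge\frac{c\,h\eps^d}{s+\eps^2h}\ge c\,\psi(\eps).
$$
For $d\le2$ the bound $\Pr(N>0)\ge c\psi(\eps)$ already follows from $\Pr(A_1)\ge c\eps^d$.

The intervals are independent, so by (\ref{compare}) there is a constant $C_0$ such that
$$
\Pr(hD>C_0\eps^2)\le e^{-cM\psi(\eps)}\le e^{-c\eps/\eps_n}\qquad(\eps_n\le\eps\le1).
$$
Integration gives $\E\min\{hD,C_0\}\le C\eps_n^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{one},
part 2), the event $hD>C_0$ contributes to $\E(hD)$ at most $Ce^{-cM/2}\le CM^{-2}\le C\eps_n^2$.
So $\E D\le C\eps_n^2/h=C\Phi(n)/n$.

2) Let $\eps\le1/2$. Divide the fits made up to step $T$ into groups of $\lfloor r^2/s\rfloor+1$ consecutive
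fits; the last group may be smaller. There are at most $2T/\max\{s,r^2\}$ groups. The windows of a group have
a common part of at least $h-r^2\ge3h/4$ steps. Let $S^\circ$ be the sum of $Z_t$ over this part, and let $F$ be
the maximum of $|S_i-S^\circ|$ over the group.

The variable $F$ depends on at most $r^2$ observations on each side of the common part. So it is independent of
$S^\circ$, and $\E F^d\le Cr^d$ by (\ref{mz}). If $|S_i-\sigma\a|\le r$ for some $i$ in the group, then
$|S^\circ-\sigma\a|\le r+F$. By (\ref{llt}), this has probability at most $Ch^{-d/2}\E(r+F)^d\le C\eps^d$.
Summing over the groups and using (\ref{compare}), we obtain
$$
\Pr\Big(\min_{h<i\le T}|\uu_i|\le\frac{\eps}{2\sqrt h}\Big)\le\frac{CT\eps^d}{\max\{s,\eps^2h\}}=C\,\frac Th\,\psi(\eps).
$$
For $\eps\le\eps_T$ the right side is at most $C\eps/\eps_T$. It remains to take $\eps=c\,\eps_T$ with a small
$c$. $\Box$

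\subsection{Upper bound}

\begin{theorem}\label{upper}
Let $[1,T]$ consist of $k+1$ stationarity intervals, each of length at least $3h$, served by $m$ distinct
generators. Then
$$
\Reg_T\le C\,k\ln T+C\,m\left(h+\Phi(T/m)+\ln^2T\right).
$$
\end{theorem}

\emph{Proof.} Cut each stationarity interval into pieces with lengths in $[3h,6h)$. Fix a generator $\a$
that serves $n_\a$ steps in total, and number its pieces in order of time. To the first piece assign expert 1.
To the pieces $2^j+1,\dots,2^{j+1}$, $j\ge0$, assign the expert that attains the minimum $D$ of Lemma~\ref{near}
for the first $2^j$ pieces.

Doing this for all generators, we get a composite expert with at most $k+1+m\lceil\log_2T\rceil$ intervals.
By Proposition~\ref{weights}, Predictor loses at most $C\ln T$ more than this composite expert on each of them.

We now compare the composite expert with the generator $\a$. Its expected excess loss on the first piece is at most
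$Ch$. On a later piece the assigned expert is determined by earlier observations, so its expected excess
loss is at most $\E D$ per step. By Lemma~\ref{near}, the pieces $2^j+1,\dots,2^{j+1}$ contribute at most
$C\Phi(2^jh)$. Only the values of $j$ with $2^jh\le n_\a$ occur.

Let $\Phi^+$ be the sum of those terms in (\ref{Phi}) in which $n$ has a positive exponent, and let $\Phi^+=0$ for
$d\le2$. For $n\ge h$ we have $\Phi\le1+\Phi^+$ and $\Phi^+\le2\Phi$. Summing the geometric progressions gives
$\sum_j\Phi(2^jh)\le C(\ln T+\Phi^+(n_\a))$. Finally, $\Phi^+$ is concave, so
$\sum_\a\Phi^+(n_\a)\le m\Phi^+(T/m)$. $\Box$

Theorem~\ref{upper} is a quantitative form of the hypothesis of \citet{VT}. The polynomial cost is paid once
for each generator, and a return to a generator costs only $O(\ln T)$. For fixed $h$ and $k$ the regret is
$o(T)$, although the expected excess loss of each individual expert is bounded away from zero.

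\subsection{Lower bound}

In this subsection there is one generator $\a$. For $i\le j\le t$, the lead of expert $i$ over the generator on
$[j,t)$ is
$$
R_i(j,t)=\sum_{q=j}^{t-1}(\xi_q^2-l_{i,q})=\sum_{q=j}^{t-1}\left(2(\uu_i\cdot Z_q)-(\uu_i\cdot\x_q)^2\right).
$$
For real $z$, Hoeffding's lemma gives $\E e^{\eta(2z\xi_q-z^2)}\le e^{-3z^2/8}$. The right side decreases in
$|z|$ and is at most $1-z^2/4$ for $|z|\le1$. Consequently,
\begin{equation}\label{decay}
\E\left[e^{\eta R_i(j,t)}\mid\mbox{data before step }j\right]\le(1-b_i)^{t-j},\qquad
b_i=\frac\lambda4\min\{1,|\uu_i|^2\}.
\end{equation}
So every expert tends to fall behind the generator. The next lemma shows that, nevertheless, $h$ new experts can
get ahead of it together. The probability of this does not decrease to zero as $h$ grows.

\begin{lemma}\label{luck}
Let $t\ge1$ and $g\ge1$ be integers, $B=[t+2h,t+3h)$, $t'=t+(g+3)h$, and
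$\bar R=\frac1h\sum_{i\in B}R_i(i,t')$. Then $\bar R$ is independent of the data before step $t$, and
$\Pr(\bar R\ge g-C)\ge c^{\,g+1}$.
\end{lemma}

\emph{Proof.} The windows of the experts in $B$ lie in $[t,t+3h)$, which gives the independence.
Put $\bar\uu=\frac1h\sum_{i\in B}\uu_i$ and $S^*=\sum_{q=t}^{t+3h-1}Z_q$. For $i\in B$ we have
$\E((h\Sigma)^{-1}S_i\cdot S^*)=d\,\E\xi_1^2$. Also $\E|S^*|^2\le3h$. By Lemma~\ref{one}, part 2),
$$
\E(\bar\uu\cdot S^*)\ge d\,\E\xi_1^2-Ch^{-1/2}\ge c .
$$
Hence $\E|\bar\uu|^2\ge c/h$. Since $\E|\bar\uu|^4\le Ch^{-2}$, the Paley--Zygmund inequality shows that
$h|\bar\uu|^2\ge c$ with probability bounded below.

Further, $\E\sum_{i\in B}|\uu_i|^2\le C$, and for $i\in B$
$$
\E|R_i(i,t+3h)|\le2(h\E|\uu_i|^2)^{1/2}+h\E|\uu_i|^2\le C .
$$
By Markov's inequality with a large constant $C_1$, with probability at least $c$ we have simultaneously
$$
h|\bar\uu|^2\ge c,\qquad\sum_{i\in B}|\uu_i|^2\le C_1,\qquad\frac1h\sum_{i\in B}R_i(i,t+3h)\ge-C_1 .
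$$
Fix data before step $t+3h$ with these properties. Divide $[t+3h,t')$ into $g$ blocks of $h$ steps.
A block on which the $Z_q$ sum to $S$ adds at least $2(\bar\uu\cdot S)-C_1$ to $\bar R$. This is at least 1 if
$S/\sqrt h$ lies in the unit ball centered at $C\bar\uu/|\bar\uu|$, for a large enough $C$. By the local limit
theorem, this event has probability at least $c$, uniformly in $\bar\uu$, once $h_0$ is large enough.
The blocks are independent. $\Box$

\begin{theorem}\label{lower}
Let $d\ge3$, $T\ge\max\{T_0,3h\}$, and let $[1,T]$ be served by one generator with $1/4\le|\a|\le1/2$. Then
$$
\Reg_T\ge\frac{h+\Phi(T)}{(\ln T)^{C}} .
$$
\end{theorem}

\emph{Proof.} Put $L=\ln T$. For $t\le h$ all experts predict 0, so $\gamma_t=0$ and $\Reg_T\ge\lambda h/16$.
It is therefore enough to prove $\Reg_T\ge\Phi(T)L^{-C}$ in the case $\Phi(T)\ge L^2$. Put
$$
\tau=\lceil C_2LT/\Phi(T)\rceil,\qquad g=\lceil6\ln L\rceil,
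$$
where $C_2\ge1$ is chosen below. Since $L^2\le\Phi(T)\le T/h$, for $T\ge T_0$ we have $(g+3)h\le\tau\le T/16$.
So $[T/2,T]$ contains at least $T/(8\tau)$ disjoint intervals of the form $J=[t-\tau,t+\tau)$.
We will show that for each of them
\begin{equation}\label{goal}
e(J):=\sum_{q\in J}\E\delta_q^2\ge L^{-C}.
\end{equation}
Summing over the intervals then proves the theorem.

Let $Q$ be the event that $|\sum_{q\in J'}(\hat l_q-\xi_q^2)|\le1$ for all subintervals $J'$ of $J$.
We have $\hat l_q-\xi_q^2=\delta_q^2-2\xi_q\delta_q$. So $Q$ holds if $\sum_{q\in J}\delta_q^2\le1/4$ and the martingale
$\sum2\xi_q\delta_q$, started at the beginning of $J$, stays in $[-1/4,1/4]$. By the inequalities of Markov and Doob,
\begin{equation}\label{quiet}
\Pr(\mbox{not }Q)\le4e(J)+16e(J)=20e(J).
\end{equation}
We exhibit two independent events that together exclude $Q$.

\emph{The existing experts lose their weight.} Put $t_0=t-\tau$. Iterating (\ref{rec}) with
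$\theta_{j-1}\le1/j$, we find that $V_t\le e^\eta(Y_1+Y_2)$ on $Q$, where
$$
Y_1=\sum_{i\le t_0}v_{i,t_0}e^{\eta R_i(t_0,t)},\qquad
Y_2=\sum_{j=t_0+1}^t\Big(\pi_je^{\eta R_j(j,t)}+\frac1j\sum_{i<j}\pi_ie^{\eta R_i(j,t)}\Big).
$$
For every $i$,
$$
\sum_{n\ge0}\E(1-b_i)^n=\E\,b_i^{-1}\le Ch .
$$
For $i>h$ this follows from Lemma~\ref{one}, part 3), and for $i\le h$ from $|\uu_i|=|\a|\ge1/4$.
The variables $b_j$, $j>h$, are identically distributed, and $\pi_j\le1/j\le2/T$ for $j>t_0$.
Therefore (\ref{decay}) gives $\E Y_2\le Ch/T$.

By Lemma~\ref{near}, part 2), with probability at least $3/4$ we have $b_i\ge c\,\Phi(T)/T$ for all $i\le t_0$.
This event is determined by the data before step $t_0$. On it, by (\ref{decay}) and $V_{t_0}\le1$, the conditional
expectation of $Y_1$ is at most $e^{-c\tau\Phi(T)/T}$. Choose $C_2$ so that this is at most $1/T$.
By Markov's inequality, for a large constant $C_3$ the event
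$$
A=\{Y_1+Y_2\le C_3h/T\}
$$
has probability at least $1/2$. It is determined by the data before step $t$.

Put $t'=t+(g+3)h$. By Proposition~\ref{weights}, the sum $V_j$ grows by at most $4/T$ per step inside $J$. Hence
\begin{equation}\label{small}
V_{t'}\le Cgh/T\quad\mbox{on }Q\cap A .
\end{equation}

\emph{The new experts gain too much weight.} Let $A'$ be the event $\bar R\ge g-C$ of Lemma~\ref{luck}.
For $i\in B$ we have $\prod_{j=i}^{t'-1}(1-\theta_j)\ge i/t'\ge1/2$. So on $Q$, by (\ref{rec}),
$$
v_{i,t'}\ge\tfrac12\,\pi_T\,e^{\eta(R_i(i,t')-1)} .
$$
Sum over $i\in B$ and apply Jensen's inequality. Since $\pi_T\ge c/(TL^2)$ and $e^{\eta g}\ge L^3$, we obtain
\begin{equation}\label{large}
V_{t'}\ge\frac{ch}{TL^2}\,e^{\eta\bar R}\ge\frac{cLh}T\quad\mbox{on }Q\cap A' .
\end{equation}

For $T\ge T_0$ the bounds (\ref{small}) and (\ref{large}) are incompatible, because $g=o(L)$. So $Q$ fails on
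$A\cap A'$. These two events are independent, and therefore
$\Pr(\mbox{not }Q)\ge c^{\,g+1}/2\ge L^{-C}$. Together with (\ref{quiet}), this proves (\ref{goal}). $\Box$

The algorithm does not use $T$, and the terms of $\Reg_T$ are nonnegative. So Theorem~\ref{lower} also applies to
the first stationarity interval of a series with switches. The exponents below therefore remain exact for
any fixed number of intervals of comparable lengths.

\subsection{The choice of the window and of the local models}

\begin{corollary}\label{exponents}
Under the conditions of Theorem~\ref{lower}, put $\beta_d=\frac{d-2}{2d}$ for $3\le d\le6$ and
$\beta_d=\frac{d-4}{2d-6}$ for $d\ge6$. The minima below are taken over $h_0\le h\le T/3$.

1) For $s=1$, $\min_h\Reg_T=T^{\beta_d+o(1)}$.

2) For $s=h$, $\min_h\Reg_T=T^{(d-2)/(2d-2)+o(1)}$.

3) The least number of equally spaced fits that permits the regret $T^{\beta_d+o(1)}$ is $T^{1-o(1)}$ for
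$3\le d\le6$ and $T^{d/(2d-6)+o(1)}$ for $d\ge6$.
\end{corollary}

\emph{Proof.} By Theorems~\ref{upper} and~\ref{lower}, $\Reg_T=(h+\Phi(T))T^{o(1)}$ uniformly in $h$ and $s$.
Write $h=T^b$ and $T/s=T^\nu$. The exponent of the regret is
$$
\max\Big\{b,\ \ 1-b-\frac{2\nu}d,\ \ (1-b)\frac{d-4}{d-2}\Big\}.
$$
For $\nu=1$ the second expression equals $b$ at $b=\frac{d-2}{2d}$. The third is nonpositive for $d\le4$.
For $d\ge5$ it decreases in $b$ and equals $b$ at $b=\frac{d-4}{2d-6}$. The latter point is the larger exactly
when $d>6$. This gives 1). For $\nu=1-b$ the second expression is $(1-b)(1-2/d)$ and dominates the third, which
gives 2).

If the exponent is $\beta_d$, then $b\le\beta_d$, and hence $\nu\ge(1-2\beta_d)d/2$. Equality in both
is admissible, since then $1-b\le\nu\le1$, and it gives the exponent $\beta_d$. This proves 3). $\Box$

For $d\le2$, Theorem~\ref{upper} with $h=h_0$ gives $\Reg_T=O(\ln^2T)$ for one generator.

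The capacity term arises because consecutive experts are too similar. It disappears if they are made
less accurate but more diverse.

\begin{theorem}\label{jitter}
Let $d\ge3$ and $s=h$. Replace each $\a_i$, $i>h$, by $\a_i+\zeta_i/\sqrt h$, where the $\zeta_i$ are standard
normal vectors, independent of each other and of the data. Then Theorem~\ref{upper} holds with $n^{1-2/d}/h$ in
place of $\Phi(n)$. In particular, for one generator and $h=\lceil T^{(d-2)/(2d)}\rceil$, the regret is
$O(T^{(d-2)/(2d)})$.
\end{theorem}

\emph{Proof.} An interval of $3h$ steps contains a window and the births of all $h$ perturbed copies of its fit.
With probability at least $1/2$ the fit is within $C/\sqrt h$ of $\a$. Given such a fit, and for $\eps\le1$, each
copy independently falls within $\eps/\sqrt h$ of $\a$ with probability at least $c\eps^d$. In the notation of
Lemma~\ref{near}, part 1),
$$
\Pr(hD>\eps^2)\le e^{-cM\min\{1,h\eps^d\}}\le e^{-cM}+e^{-cn\eps^d}.
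$$
The error of a copy still has fourth moment at most $Ch^{-2}$. As in that lemma, we get
$\E(hD)\le Cn^{-2/d}+Ce^{-cM/2}$, and so $n\,\E D\le C(n^{1-2/d}/h+1)$. The proof of Theorem~\ref{upper} now applies
without change. $\Box$

For $d\ge7$ this exponent is strictly smaller than $\beta_d$. When the noise density is smooth, no rule for
building linear experts from windows gives a better pool. The proof bounds the integral of the maximal
likelihood, a quantity introduced by \citet{Shtarkov}.

\begin{proposition}\label{universal}
Suppose that $\varphi^{1/(d+1)}$ is Lipschitz on $\mathbb R$. Let each of $\a_1,\dots,\a_T$ be an arbitrary,
possibly randomized, function of $h$ observations at prescribed steps. Then, for some generator $\a$ serving
all steps,
$$
\E\min_{i\le T}|\a_i-\a|^2\ge c\,T^{-2/d}/h .
$$
\end{proposition}

\emph{Proof.} Draw $\a$ uniformly from a fixed cube $K\subset\{|\a|\le1/2\}$, and put $q=d+1$.
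The $h$ observations have density $p_\a=\prod_t\varphi(y_t-(\a\cdot\x_t))$ with respect to the product $\mu$ of the
law of the signals and Lebesgue measure. The function $p_\a^{1/q}$ is Lipschitz in $\a$.
Divide $K$ into at most $Ch^{d/2}$ equal cubes of side $\ell\le h^{-1/2}$. Since $q>d$, Morrey's inequality for
$p_\a^{1/q}$ gives, on each such cube $K'$,
$$
\sup_{\a\in K'}p_\a\le C\ell^{-d}\int_{K'}p_\a\left(1+\ell^q|\nabla_\a\ln p_\a|^q\right)d\a ,
$$
where the integrand is zero if $p_\a=0$. Under $p_\a$, the vector $\nabla_\a\ln p_\a$ is a sum of $h$ centered
i.i.d.\ terms $-\x_t(\varphi'/\varphi)(\xi_t)$. They have a finite $q$th moment, because
$\E|(\varphi'/\varphi)(\xi_t)|^q=q^q\int|(\varphi^{1/q})'|^q$. By (\ref{mz}), the $\mu$-integral of the right side is
at most $C$. Hence $\int\sup_{\a\in K}p_\a\,d\mu\le Ch^{d/2}$, and for each $i$
$$
\Pr\big(|\a_i-\a|\le\eps/\sqrt h\big)\le C(\eps/\sqrt h)^d\int\sup_{\a\in K}p_\a\,d\mu\le C\eps^d .
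$$
For $\eps=cT^{-1/d}$ with a small $c$, the union of these $T$ events has probability at most $1/2$.
So the bound holds on average over $\a$, and therefore for some $\a$. $\Box$

Proposition~\ref{universal} implies a regret of at least $cT^{1-2/d}/h$ for every Predictor that selects one expert
before seeing each signal. Unlike Theorem~\ref{lower}, it makes no claim about mixtures. Comparison with
Lemma~\ref{near} shows that, for $d\ge3$, the pool of sliding ridge fits is optimal in order exactly when
$h=O(T^{2/d})$. The tuned window $h=T^{\beta_d}$ satisfies this condition exactly when $d\le6$.

\section{Conclusion}

The regret of {\bf GMPP} with respect to a linear generator has been determined up to logarithmic factors.
The algorithm learns the generator even when none of its experts is consistent, and its regret exponent changes
form at dimensions two and six.

The dimension is fixed in all the bounds, and the dependence of the constants on it has not been traced.
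We do not know whether the logarithmic factors in Theorem~\ref{lower} can be removed, or whether the bound of
Proposition~\ref{universal} extends to the forecasts of {\bf GMPP} with arbitrary local models.

\begin{thebibliography}{99}

\bibitem[Adamskiy et al.(2016)]{AKCV}
D.~Adamskiy, W.~Koolen, A.~Chernov, V.~Vovk. A closer look at adaptive regret.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Assos et al.(2026)]{ABH}
A.~Assos, A.~Brahmbhatt, E.~Hazan. Tracking a small set of experts in online convex optimization.
arXiv:2610.20416, 2026.

\bibitem[Bhattacharya and Ranga Rao(1976)]{BR}
R.~Bhattacharya, R.~Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem[Bousquet and Warmuth(2002)]{BW}
O.~Bousquet, M.~Warmuth. Tracking a small set of experts by mixing past posteriors.
\emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem[Chernov and Vovk(2009)]{CV}
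A.~Chernov, V.~Vovk. Prediction with expert evaluators' advice. \emph{Algorithmic Learning Theory}, 2009.

\bibitem[Dvoretzky and Erd\H{o}s(1951)]{DE}
A.~Dvoretzky, P.~Erd\H{o}s. Some problems on random walk in space.
\emph{Proceedings of the Second Berkeley Symposium}, 1951.

\bibitem[Gafni et al.(2026)]{GIZ}
T.~Gafni, G.~Iyengar, A.~Zeevi. Data reuse in non-stationary learning. arXiv:2610.10340, 2026.

\bibitem[Hazan and Seshadhri(2009)]{HS}
E.~Hazan, C.~Seshadhri. Efficient learning algorithms for changing environments.
\emph{International Conference on Machine Learning}, 2009.

\bibitem[Herbster and Warmuth(1998)]{HW}
M.~Herbster, M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.

\bibitem[Mourtada and Maillard(2017)]{MM}
J.~Mourtada, O.-A.~Maillard. Efficient tracking of a growing number of experts.
\emph{Algorithmic Learning Theory}, 2017.

\bibitem[Shalizi et al.(2011)]{SJKC}
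C.~Shalizi, A.~Jacobs, K.~Klinkner, A.~Clauset. Adapting to non-stationarity with growing expert ensembles.
arXiv:1103.0949, 2011.

\bibitem[Shtarkov(1987)]{Shtarkov}
Yu.~Shtarkov. Universal sequential coding of single messages.
\emph{Problems of Information Transmission}, 23, 1987.

\bibitem[Spitzer(1964)]{Spitzer}
F.~Spitzer. Electrostatic capacity, heat flow, and Brownian motion.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 3, 1964.

\bibitem[Street and Kim(2001)]{SK}
W.~Street, Y.~Kim. A streaming ensemble algorithm (SEA) for large-scale classification.
\emph{Knowledge Discovery and Data Mining}, 2001.

\bibitem[Vovk(2001)]{Vovk}
V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

\bibitem[V'yugin and Trunov(2023)]{VT}
V.~V'yugin, V.~Trunov. Prediction of locally stationary data using expert advice. arXiv:2310.19591, 2023.

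\bibitem[Wang et al.(2026)]{WGY}
Y.~Wang, Y.~Goude, Q.~Yao. Hedging memory horizons for non-stationary prediction via online aggregation.
arXiv:2605.06541, 2026.

\bibitem[Zador(1982)]{Zador}
P.~Zador. Asymptotic quantization error of continuous signals and the quantization dimension.
\emph{IEEE Transactions on Information Theory}, 28, 1982.

\end{thebibliography}

\end{document}
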